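# Suboptimality Bounds for Non-Idling Policies: The Multiclass M/M/k Queue

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a stable queue with identical servers and several job classes, each with Poisson arrivals and exponential service times. We ask by how much the average number of waiting jobs under a non-idling policy can exceed the optimum.

Cogill and Lall showed that, for one server, the loss is at most the ratio $\kappa$ of the largest to the smallest service rate. We show that for any number of servers and any stable arrival rates, the loss is at most a factor $1+C(\kappa-1)\sqrt{1+\log\kappa}$, where $C$ is an absolute constant. Along the way we show that, as $\kappa\to1$, Erlang's formula gives the average queue length of every non-idling policy with relative error $O(\kappa-1)$, uniformly in the number of servers and the load.

We then construct examples showing that the first bound is tight, apart from the value of $C$, for every $\kappa$. In particular, no bound linear in $\kappa$ holds for all such queues, although one does hold for each fixed number of classes.

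## 1 Introduction

A large service system is seldom run by an optimal policy. Such a policy is hard to compute, and it may call for preemption and for detailed knowledge of the traffic. An operator who uses a simpler rule would like to know how much waiting this choice can cause. For a discrete-time queue with one server, Cogill and Lall [8] gave an answer that needs very little data. If the server never idles while jobs are present, then the average number of jobs is within a factor $\kappa=\max_i\sigma_i/\min_i\sigma_i$ of optimal, where the $\sigma_i$ are the service rates.

Here we answer the same question for $k$ identical servers, with Poisson arrivals and exponential service times. Our cost is the average number of jobs *waiting*. The average number in service is the same for all non-idling policies, and in a large system it is usually far greater than the number waiting. Including it would hide the effect we want to measure.

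Two difficulties appear when $k>1$. First, the workload depends on the policy. Second, the optimal queue length ranges from arbitrarily large to exponentially small in $k$, so an additive error bound does not give a bound on the ratio. Nor can we compare with queues that serve every job at the slowest or the fastest rate. The slower queue may be unstable, and when it is stable the two queue lengths may differ by a factor exponential in $k$.

Let $\Gamma(\kappa)$ be the supremum of the ratio between the cost of a non-idling policy and the optimal cost, over all stable systems with rate ratio $\kappa$. Our main result, contained in Theorems 4 and 5, is that there are absolute constants $c,C>0$ such that

$$c\,(\kappa-1)\sqrt{1+\log\kappa}\;\le\;\Gamma(\kappa)-1\;\le\;C\,(\kappa-1)\sqrt{1+\log\kappa}\qquad\text{for all }\kappa\ge1 .$$

So the service rates alone still control the loss, and the loss disappears as the rates approach one another. The linear dependence on $\kappa$, however, does not survive. The example that shows this also shows that the $c\mu$ rule, which is optimal for one server, is not within any absolute constant factor of optimal for many servers.

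### 1.1 Prior Work

The closest results for arbitrary non-idling policies are those of Gamarnik and Stolyar [9] and of Arapostathis, Hmedi and Pang [2]. They concern the Halfin–Whitt regime [11], in which spare capacity is of order $\sqrt k$. They show that the queue length is $O(\sqrt k)$ uniformly over policies, with constants that depend on the parameters of the regime. Optimal control in that regime has been studied through limiting diffusions [1, 3]. Additive guarantees for index policies with several servers are proved in [10, 14]. For FIFO with general service times, bounds of order $1/(1-\rho)$ at load $\rho$, uniform in $k$, are due to Li and Goldberg [13] and Hong [12]. We know of no earlier bound on the ratio of waiting costs that covers all non-idling policies, all $k$ and all stable loads.

Several of our tools are borrowed. We use the squared workload as in [8], together with that paper's method of removing boundary terms by a higher moment. The resulting identity is the work decomposition law used in [10, 14]. Comparison with an infinite-server queue is standard, and also plays a role in [9]. The auxiliary function in the proof of Theorem 1 solves the Stein equation for the Poisson law [7]; see [6] for Stein's method in Erlang models. The moment comparison in Lemma 3 is of the kind used by Bentkus [5]. The good policy in Section 3 keeps safety stocks, an idea familiar from heavy-traffic control [4], but it keeps them on many time scales at once.

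### 1.2 Preliminaries

There are $k$ servers and $N$ classes. Class $i$ jobs arrive as a Poisson process of rate $\lambda_i>0$, and have exponential service requirements with mean $m_i=1/\sigma_i$. All of these are independent, and the system starts empty. We write $m_-$ and $m_+$ for the smallest and largest means, and define

$$\kappa=\frac{m_+}{m_-},\qquad a_i=\lambda_im_i,\qquad a=\sum_ia_i,\qquad \Delta=k-a,\qquad w=\sum_im_ia_i .$$

We always assume $\Delta>0$. For a vector $v$ we write $|v|=\sum_i|v_i|$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

At each time, a *policy* selects at most $k$ jobs and gives each of them one server. It may preempt, randomize, and use the classes and the whole history. It cannot see future arrivals or remaining service requirements. Let $X_i$, $U_i$ and $Q_i=X_i-U_i$ be the numbers of class $i$ jobs present, in service and waiting. Let $Q=\sum_iQ_i$, and let $I=k-|U|$ be the number of idle servers. A policy is *non-idling* if $|U|=\min(|X|,k)$ at all times. FIFO is an example, as are preemptive and non-preemptive priority rules. We define

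$$J(\mu)=\limsup_{t\to\infty}\frac1t\int_0^tE[Q(s)]\,ds,\qquad J_{\rm opt}=\inf_\mu\ \liminf_{t\to\infty}\frac1t\int_0^tE[Q(s)]\,ds ,$$

where the infimum is over all policies.

The infimum may be restricted to non-idling policies. Given any policy, simulate it, serve every job that it serves and that is still present, and give the remaining servers to other jobs. Each job finishes no later than in the simulation, so its requirement becomes known in time to continue the simulation. The number waiting is never larger.

The drift of a function $h$ of the state is

$$\mathcal Ah=\sum_i\lambda_i\big(h(X+\mathbf 1_i)-h(X)\big)+\sum_i\sigma_iU_i\big(h(X-\mathbf 1_i)-h(X)\big).$$

If $h$ has polynomial growth, then $E[h(X(t))]-h(0)=\int_0^tE[\mathcal Ah]\,ds$. We write $\langle F\rangle$ for the limit of $t^{-1}\int_0^tE[F(s)]\,ds$ along a sequence of horizons on which all the averages we use converge. Every sequence of horizons has such a subsequence. A bound that holds for every such choice therefore applies to both upper and lower limits.

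Let $\xi_i$ be the number of class $i$ jobs in an infinite-server queue that receives the same jobs. Under every policy, $Y=X-\xi\ge0$. We put

$$x_i=X_i-a_i,\qquad\tilde\xi_i=\xi_i-a_i,\qquad S=|\xi|,\qquad Z=k-S,\qquad V=\sum_im_iY_i .$$

As $t\to\infty$, the $\xi_i$ converge with all moments to independent Poisson variables with means $a_i$. An expectation of a function of $\xi$ with no time argument refers to this limit. Summation by parts gives

$$E[\tilde\xi_i\,g(S)]=a_iE[g(S+1)-g(S)].\tag{1}$$

Let $p=\Pr\{S\ge k\}$, $q_1=E(S-k)_+$ and $q_2=E(S-k)_+^2$. Taking $g(n)=(n-k)_+$ in (1) and summing over $i$ gives

$$\Delta q_1+q_2=ap.\tag{2}$$

Finally, let $J_E$ be the average queue length of the single-class M/M/$k$ queue with offered load $a$. By Erlang's formula, $J_E$ is $a/\Delta$ times the probability that all servers are busy. Since $X\ge\xi$, we have $J_E\ge ap/\Delta$.

## 2 Bounds on Average Queue Length

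In this section we bound the cost of an arbitrary non-idling policy, first in terms of $J_E$ and then in terms of $J_{\rm opt}$. In both cases we write down drift identities in which the policy matters only at times when some server is idle. At those times the state is close to that of the infinite-server queue, whose distribution is known.

### 2.1 Comparison With Erlang's Formula

**Theorem 1.** *Let $\mu$ be a non-idling policy and let $\delta=\kappa-1$. Then*

$$J(\mu)\le6\kappa\,\frac{ap}{\Delta}\le6\kappa J_E$$

*and*

$$\frac{1-11\delta}{\kappa}\,J_E\;\le\;J_{\rm opt}\;\le\;J(\mu)\;\le\;\kappa(1+11\delta)\,J_E .$$

The proof uses two lemmas. Write $\Theta=\min(|Y|,Z_+)$. Under a non-idling policy, $I=(Z-|Y|)_+=Z_+-\Theta$.

**Lemma 2.** *Under a non-idling policy, all moments of $|X|$ have bounded time averages, and $\langle\mathcal Ah\rangle=0$ for every $h$ of polynomial growth. Moreover,*

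$$\langle I\rangle=\Delta,\qquad\langle\Theta\rangle=q_1,\qquad\langle Q\rangle=\langle|Y|\rangle,\qquad m_-\langle Q\rangle\le\langle V\rangle\le m_+\langle Q\rangle,$$

*and*

$$\Delta\langle V\rangle=w+\Big\langle I\sum_im_ix_i\Big\rangle .\tag{3}$$

**Proof.** Let $W=\sum_im_iX_i$. Its jumps and jump rates are bounded, $\mathcal AW=I-\Delta$, and $I=0$ when $W\ge km_+$. Hence for each integer $j\ge1$ there is a constant $K_j$, depending on the system, with

$$\mathcal AW^j\le K_j-\tfrac12\Delta W^{j-1}.$$

This bounds the time averages of $W^{j-1}$ and gives $E[W(t)^j]\le K_jt$. Applying the last bound with $2j$ in place of $j$ shows that $E[W(t)^j]=O(\sqrt t)$. Therefore $\langle\mathcal Ah\rangle=0$ whenever $h$ has polynomial growth.

The choice $h=X_i$ gives $\langle U_i\rangle=a_i$. It follows that $\langle I\rangle=\Delta$ and $\langle Q\rangle=\langle|X|\rangle-a=\langle|Y|\rangle$, which also gives the bounds on $\langle V\rangle$. Since $EZ_+=\Delta+q_1$, we get $\langle\Theta\rangle=q_1$. Finally,

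$$\mathcal A(W^2/2)=W(I-\Delta)+\tfrac12\sum_im_i(a_i+U_i),$$

so $\Delta\langle W\rangle=w+\langle IW\rangle$. Subtracting $\Delta w=\langle I\rangle w$ gives (3). ■

The next lemma is where we obtain an error that is small relative to the queue length, even when waiting is very rare.

**Lemma 3.** *Let $g:\mathbb Z_+\to\mathbb R$ be nonincreasing and 1-Lipschitz, with $g(n)=0$ for $n\ge k$. Under a non-idling policy, for every $\beta\in\mathbb R^N$,*

$$\Big|\big\langle g(|X|)\,\beta\cdot x\big\rangle-E\big[g(S)\,\beta\cdot\tilde\xi\big]\Big|\le5ap\max_i|\beta_i| .$$

**Proof.** Assume $|\beta_i|\le1$ for all $i$, and let $\zeta=\beta\cdot\tilde\xi$. We first show that

$$E(\zeta-\Delta)_+^2\le q_2.\tag{4}$$

Let $\phi(y)=(y-\Delta)_+^2$ and

$$D(y,u)=\phi(y+u)-\phi(y)-u\phi'(y)=u^2\int_0^1(1-s)\,\phi''(y+su)\,ds .$$

Since $\phi''$ is nonnegative and nondecreasing, $D(y,u)\le D(y,1)$ for $|u|\le1$. For $s\in[0,1]$, let $\zeta_s$ be a centered compound Poisson variable that has jumps $\beta_i$ with intensity $(1-s)a_i$ and jumps $1$ with intensity $sa$. Then

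$$\frac{d}{ds}E\phi(\zeta_s)=\sum_ia_iE\big[D(\zeta_s,1)-D(\zeta_s,\beta_i)\big]\ge0 .$$

The variables $\zeta_0$ and $\zeta_1$ are distributed as $\zeta$ and $S-a$, which proves (4). The same bound applies to $-\zeta$ and to $a-S$.

Next, $\Theta\le Z_+\le2\Delta+(a-S-\Delta)_+$, and $2\Delta(|\zeta|-2\Delta)_+\le\frac12(|\zeta|-\Delta)_+^2$. Hence

$$\Theta|\zeta|\le2\Delta\Theta+\tfrac12(|\zeta|-\Delta)_+^2+(a-S-\Delta)_+(|\zeta|-\Delta)_+ .$$

By Lemma 2, (4) and the Cauchy–Schwarz inequality,

$$\langle\Theta|\zeta|\rangle\le2\Delta q_1+(1+\sqrt2)\,q_2.\tag{5}$$

The assumptions on $g$ give $|g(|X|)-g(S)|\le\Theta$. They also give $g(|X|)\,|Y|\le I|Y|\le\Theta Z_+$, because $|Y|=\Theta$ whenever $I>0$. Since $\beta\cdot x=\zeta+\beta\cdot Y$,

$$\big|g(|X|)\,\beta\cdot x-g(S)\zeta\big|\le\Theta\big(|\zeta|+\Delta+|S-a|\big).$$

Apply (5) to $\zeta$ and to $S-a$. The average of the right side is at most $5\Delta q_1+5q_2$, which equals $5ap$ by (2). ■

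**Proof of Theorem 1.** For $g(n)=(k-n)_+$, equation (1) gives $E[g(S)\,\beta\cdot\tilde\xi]=-(1-p)\sum_i\beta_ia_i$. By Lemma 3,

$$\Big|\sum_i\beta_ia_i+\langle I\,\beta\cdot x\rangle\Big|\le6ap\max_i|\beta_i| .\tag{6}$$

Taking $\beta_i=m_i$ and using (3) gives $\Delta\langle V\rangle\le6m_+ap$. This proves the first claim.

For the second claim, choose the unit of time so that $\sum_i\lambda_i=a$. Then $m_-\le1\le m_+$, so every $m_i$ and $\sigma_i$ lies in $[1/\kappa,\kappa]$. Also $\sum_i(\sigma_i-1)a_i=0$. Let $\pi_n=\Pr\{S=n\}$, $I_n=(k-n)_+$ and $b=E[Z_+^2]/E[Z_+]$. Define

$$f(n+1)=\frac1{a\pi_n}\sum_{j\le n}\pi_jI_j(I_j-b)\quad(n\ge0),\qquad f(0)=f(1).$$

Then $f(n)=0$ for $n\ge k$, and

$$af(n+1)-nf(n)=I_n(I_n-b)\qquad(n\ge0).\tag{7}$$

We check that Lemma 3 applies to $f$. The function

$$R(n)=\sum_{j\ge0}\frac{(n-1)(n-2)\cdots(n-j)}{a^{j+1}}\qquad(n\ge1)$$

is nondecreasing and convex. It satisfies $aR(1)=1$ and $aR(n+1)-nR(n)=1$. Let $b_0=a+\Delta^2-b\Delta$. Substitution in (7), which determines $f(n)$ for $n\ge1$, shows that

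$$f(n)=k-n-(b-\Delta)+b_0R(n)\qquad(1\le n\le k+1).$$

Since $f(k)=f(k+1)$, we have $b_0\,(R(k+1)-R(k))=1$. By convexity of $R$, all increments of $f$ lie in $[-1,0]$, as required.

Now apply $\langle\mathcal Ah\rangle=0$ to $h=\sum_{n=1}^{|X|}f(n)$. Whenever $f(|X|)\ne0$, all jobs are in service, and the departure rate is $|X|+\sum_i(\sigma_i-1)x_i$. So (7) gives

$$\langle I^2\rangle-b\Delta=\Big\langle f(|X|)\sum_i(\sigma_i-1)x_i\Big\rangle .$$

When $I>0$ we have $\sum_ix_i=\Delta-I$. Substituting both facts in (3) yields

$$\Delta\langle V\rangle-b_0=\Big[w-a+\Big\langle I\sum_i(m_i-1)x_i\Big\rangle\Big]-\Big\langle f(|X|)\sum_i(\sigma_i-1)x_i\Big\rangle .$$

For a single class, the right side vanishes and $\langle V\rangle=J_E$. Since $b_0$ depends only on $k$ and $a$, this shows that $b_0=\Delta J_E$.

In general, the bracket is at most $6\delta ap$ in absolute value, by (6). The last term is at most $5\delta ap$ in absolute value, by Lemma 3, because the corresponding Poisson expectation is zero by (1). Hence

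$$|\langle V\rangle-J_E|\le11\delta\,ap/\Delta\le11\delta J_E .$$

Since $\langle V\rangle/\kappa\le\langle Q\rangle\le\kappa\langle V\rangle$ for every non-idling policy, the second claim follows. ■

### 2.2 Comparison With an Optimal Policy

Theorem 1 already bounds $J(\mu)/J_{\rm opt}$ when the service rates are close. The next theorem, which is the upper half of our main result, covers all service rates.

**Theorem 4.** *There is an absolute constant $C$ such that, in every system with $a<k$, every non-idling policy $\mu$ satisfies*

$$\frac{J(\mu)}{J_{\rm opt}}\le1+C(\kappa-1)\min\Big\{N,\sqrt{1+\log\kappa}\Big\}.$$

**Proof.** If $\kappa-1\le1/22$, this follows from Theorem 1. Otherwise $\kappa\le23(\kappa-1)$. Let $J'$ be any subsequential average $\langle Q\rangle$ of any other non-idling policy. It is enough to show that

$$J(\mu)\le C\kappa\min\big\{N,\sqrt{1+\log\kappa}\big\}\,J' .$$

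By Lemma 2, $J'\ge\langle\Theta\rangle=q_1$.

*Case 1: $\Delta\ge\sqrt a$.* Since $\Delta^2+\Delta\ge k\ge1$, we have $\Delta\ge1/2$ and $k\le3\Delta^2$. From $k$ onward, successive Poisson probabilities have ratio at most $a/k$, so $E(S-k-j)_+\le(a/k)^jq_1$. Therefore

$$q_2\le2\sum_{j\ge0}E(S-k-j)_+\le2kq_1/\Delta\le6\Delta q_1 .$$

By (2), $ap/\Delta\le7q_1$. Theorem 1 now gives $J(\mu)\le42\kappa J'$.

*Case 2: $\Delta<\sqrt a$.* Here $a+\sqrt a>1$, so $a>1/4$. The function $a^{-1/2}E(S-a-\sqrt a)_+$ is positive and continuous in $a$, and it has a positive limit as $a\to\infty$. Hence

$$J'\ge q_1\ge c\sqrt a.\tag{8}$$

Let $\zeta=\beta\cdot\tilde\xi$ with $0\le\beta_i\le1$. Then $-\zeta\le a$. For $z\ge0$, the Chernoff bound gives $\Pr\{-\zeta>z\}\le e^{-z^2/2a}$, and integrating gives $E(-\zeta-z)_+^2\le2ae^{-z^2/2a}$. Also $-I\zeta\le zI+Z_+(-\zeta-z)_+$ and $EZ^2\le2a$. It follows that $\langle-I\zeta\rangle\le\Delta B(z)$, where

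$$B(z)=z+\frac{2a}{\Delta}\,e^{-z^2/4a}\,\mathbf 1\{z<a\}.$$

When $I>0$ we have $\sum_ix_i<\Delta$. Since $x\ge\tilde\xi$, at such times

$$\sum_im_i\tilde\xi_i\;\le\;\sum_im_ix_i\;\le\;m_+\Delta-\sum_i(m_+-m_i)\tilde\xi_i .$$

By (3), every non-idling policy therefore satisfies

$$\frac w\Delta-m_+B(z)\le\langle V\rangle\le\frac w\Delta+m_+\big(B(z)+\Delta\big).$$

Applying the left inequality to the other policy and the right inequality to $\mu$ gives

$$\frac{w}{m_+\Delta}\le J'+B(z),\qquad J(\mu)\le\kappa\big(J'+2B(z)+\sqrt a\big).\tag{9}$$

We use two choices of $z$. The first is $z=2\sqrt{a\log(4\kappa)}$. Since $a/\kappa\le w/m_+$, the first inequality in (9) gives

$$B(z)\le z+\frac{a}{2\kappa\Delta}\le z+\tfrac12\big(J'+B(z)\big).$$

Thus $B(z)\le2z+J'$. By (8) and (9), $J(\mu)\le C\kappa\sqrt{1+\log\kappa}\,J'$.

The second choice is $z=KNJ'$, where $K$ is a large absolute constant. We show that $B(z)\le z+CJ'$, which gives $J(\mu)\le C\kappa NJ'$ and finishes the proof. We may assume $z<a$. Pick a class $j$ with $a_j\ge a/N$, so that $J'<a_j/K$.

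Consider the other policy on an interval $(s,s+m_j]$, and let $A$ be the number of class $j$ arrivals in it. Then $A$ is Poisson with mean $a_j$. The work done in the interval is at most the work that would be done if all jobs were served without pause from time $s$. The latter has mean at most $m_j(a+E|Y(s)|)$, and each class $j$ arrival contributes $m_j/e$ to it on average. Conditioning on $A$, we obtain

$$\frac1{m_j}\,E\int_s^{s+m_j}I\,dt\ \ge\ E\Big(\frac{a_j-A}{e}-E|Y(s)|\Big)_+ .$$

Averaging over $s$ and using Jensen's inequality gives $\Delta\ge J'\Pr\{A\le a_j-2eJ'\}$.

For $0\le u\le a_j/2$ we have $\Pr\{A\le a_j-u\}\ge c\,e^{-Cu^2/a_j}$. If $a_j\geq16$, this follows by summing Stirling's formula over the integers in $[a_j-u-\sqrt{a_j},\,a_j-u]$. Otherwise it follows from $\Pr\{A=0\}\ge e^{-16}$. Hence, for $K$ large enough,

$$\Delta\ge cJ'e^{-CNJ'^2/a}\ge cJ'e^{-z^2/4a}.$$

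So $B(z)\le z+Ca/J'\le z+CJ'$, by (8). ■

Adding $a$ to both costs can only lower their ratio, so Theorem 4 also holds when jobs in service are counted. For that cost, the factor $2\kappa$ is in fact immediate. The proof of Lemma 2, together with $\langle IW\rangle\le m_+\langle I(k-I)\rangle\le m_+a\Delta$, gives $w/\Delta\le\langle W\rangle\le w/\Delta+m_+a$, and we always have $\langle|X|\rangle\ge a$.

**Summary:** The results of this section are applied as follows.

1. If the service rates are close, Theorem 1 gives the cost of every non-idling policy, including FIFO, to a small relative error.
2. If spare capacity is at least $\sqrt a$, the infinite-server queue gives a lower bound on $J_{\rm opt}$, and every non-idling policy is within a factor $42\kappa$ of it.
3. If spare capacity is smaller, the gap between two policies is controlled by $B(z)$, which measures the downward fluctuations that leave servers idle. This is the only source of the logarithm.

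## 3 Example: A Queue With Many Time Scales

We now show that the logarithm is real.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. For every $\kappa>1$, there are a stable system with rate ratio $\kappa$ and a non-idling policy $\mu$ such that*

$$\frac{J(\mu)}{J_{\rm opt}}\ge1+c\,(\kappa-1)\sqrt{1+\log\kappa}.$$

The main case is that in which $\kappa$ exceeds a large absolute constant, and we assume this in the three lemmas below. Let $L=\lfloor\frac14\log_2\kappa\rfloor$, so that $\kappa\ge16^L$. There are $N=L+1$ classes, with

$$m_i=2^{i-1},\quad a_i=r\quad(1\le i\le L),\qquad m_N=\kappa,\quad a_N=r/\kappa,\qquad k=\big\lceil a+2^{-L}\sqrt r\,\big\rceil .$$

Thus $w=2^Lr$, $Lr\le a\le2Lr$, and $0\le\Delta-2^{-L}\sqrt r<1$. We keep $\kappa$ fixed and take $r$ large. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $r\to\infty$ and may depend on $\kappa$. The constants $c$ and $C$ remain absolute.

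The idea is as follows. The infinite-server population has standard deviation about $\sqrt{Lr}$, and there is so little spare capacity that idleness must be exponentially rare in $L$. If only class $N$ waits, its jobs accumulate until they cover about $\sqrt L$ standard deviations, which takes about $L\sqrt r$ jobs. A poor policy builds this backlog and then exchanges it for $\kappa$ times as many short jobs. A good policy guards against each time scale separately. One scale fluctuates by only about $\sqrt r$, and a single margin of about $\sqrt{Lr}$ jobs protects all scales together.

We first dispose of states far from the mean. Call a state *regular* if $|x|\le r^{2/3}$, and write $u=\sum_im_ix_i$.

**Lemma 6.** *Suppose a policy satisfies $I+|x|=O(\sqrt r+|\tilde\xi|)$ whenever $I>0$. Then $\langle|x|^j\rangle=O(r^{j/2})$ for every $j\ge1$, and $\langle\mathcal Ah\rangle=0$ for every $h$ of polynomial growth. Consequently, irregular states contribute $o(1)$ to the average of any quantity bounded by a polynomial in $r$ and $|x|$. Every non-idling policy satisfies the hypothesis.*

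**Proof.** The jumps of $u$ are $O(1)$, their total rate is $O(r)$, and $\mathcal Au=I-\Delta$. By Taylor's theorem,

$$\mathcal Au_+^{j+1}\le(j+1)u_+^j(I-\Delta)+O(r)(u_++1)^{j-1}.$$

Since $\Delta$ is of order $\sqrt r$, the last term is at most $\Delta u_+^j+O(r^{(j+1)/2})$. The hypothesis then gives

$$\mathcal Au_+^{j+1}\le-\Delta u_+^j+O\big((\sqrt r+|\tilde\xi|)^{j+1}\big).$$

Hence $\langle u_+^j\rangle=O(r^{j/2})$, and for fixed $r$ the moment $E[u_+(t)^{j+1}]$ grows at most linearly in $t$. Also $|x|\le|\tilde\xi|+V\le u_++(\kappa+1)|\tilde\xi|$. The first two claims now follow as in Lemma 2. The third follows from Markov's inequality with a large $j$. Under a non-idling policy, $I>0$ implies $I+|Y|=Z\le\Delta+|\tilde\xi|$, which gives the hypothesis. ■

**Lemma 7.** *For large $r$, $J_{\rm opt}\le C\sqrt{Lr}$.*

**Proof.** Define the truncated workloads

$$T_j=\sum_i\min(1,m_i/m_j)\,x_i\qquad(1\le j\le N).$$

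In particular, $T_1=|X|-a$ and $T_N=u/\kappa$. Let

$$\theta=5\sqrt{Lr},\qquad d=\max_{j\le N}\,(3\theta-T_j)_+ .$$

Call an index $j\le L$ *low* if $T_j<4\theta+1$. Let $j^*$ be the smallest low index, or $N$ if there is none. Our policy uses exactly $(k-\lceil4d\rceil)_+$ servers, and gives class $j^*$ the lowest priority. There are enough jobs for this, since $|X|\ge a+3\theta-d\ge k-d$. The policy sometimes idles on purpose, which the definition of $J_{\rm opt}$ allows.

We have $T_j\ge|Y|/\kappa-|\tilde\xi|$. So $d\le3\theta+|\tilde\xi|$, and $d>0$ implies $|Y|\le\kappa(3\theta+|\tilde\xi|)$. Hence Lemma 6 applies. Since $x\ge\tilde\xi$, each $T_j$ is also at least a convex combination of the sums $\sum_{i\ge l}\tilde\xi_i$. Doob's inequality therefore gives

$$\langle d^4\rangle\le C\theta^4.\tag{10}$$

In every state, $Q=T_1-\Delta+I\le|T_1|+4d+1$. In a regular state, for large $r$, we have $I=\lceil4d\rceil$ and $U_i\le2a_i$, and only class $j^*$ waits. The drift inequalities below are for regular states. By Lemma 6, the other states add only $o(1)$ to their averages.

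*Step 1: low coordinates drift upward.* Let $j$ be low. Then $j^*\le j$, so $U_i=X_i$ for $i>j$. Therefore

$$m_j\,\mathcal AT_j=\sum_i\min(1,m_j/m_i)(a_i-U_i)=I-\Delta+\sum_ig(m_i)\,x_i-T_j ,$$

where $g(m)=m/m_j$ for $m\le m_j$ and $g(m)=2-m_j/m$ for $m\ge m_j$.

The function $g$ is concave and increasing, with $g(0)=0$. Piecewise linear interpolation thus gives weights $p_l\ge0$ such that $g(m_i)=\sum_lp_l\min(1,m_i/m_l)$ for all $i$. Their sum is $g(\kappa)\in[11/6,2]$. Hence

$$\sum_ig(m_i)\,x_i=\sum_lp_lT_l\ge\tfrac{11}2\theta-2d .$$

Since $I\ge4d$ and $\Delta+1\le\theta/2$, we conclude that

$$m_j\,\mathcal AT_j\ge\theta+I/2.\tag{11}$$

The jumps of $T_j$ have size at most $1$. The sum of their squared sizes, weighted by their rates, is at most

$$\frac3{m_j}\sum_ia_i\min\Big(\frac{m_i}{m_j},\frac{m_j}{m_i}\Big)\le\frac{10r}{m_j}.\tag{12}$$

*Step 2: the workload stays small.* Let $\gamma=\theta/(10r)$ and $\varepsilon=2/(e^{\gamma\theta}-1)$, and note that $\gamma\theta=5L/2$. Define a convex function $\psi\ge0$ by $\psi=0$ on $[4\theta,\infty)$ and

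$$-\psi'(y)=\min\big\{2,\ \varepsilon(e^{\gamma(4\theta-y)}-1)\big\}\qquad(y\le4\theta).$$

Then $\psi'=-2$ below $3\theta$, and $\psi''\le\gamma(|\psi'|+\varepsilon)$ almost everywhere. Over a unit interval, $|\psi'|+\varepsilon$ changes by a factor of at most $e^\gamma\le2$. For low $j$, Taylor's theorem with (11) and (12) gives

$$m_j\,\mathcal A\psi(T_j)\le-|\psi'(T_j)|\Big(\theta+\frac I2\Big)+10r\gamma\big(|\psi'(T_j)|+\varepsilon\big)=-\frac I2\,|\psi'(T_j)|+\theta\varepsilon .$$

If $j\le L$ is not low, then $\mathcal A\psi(T_j)=0$.

Define the corrected workload

$$\hat u=u+\sum_{j\le L}m_j\psi(T_j).$$

If $I>0$ and $T_N\ge3\theta$, then $|\psi'(T_j)|=2$ for some $j\le L$, and this term cancels the $I$ in $\mathcal Au=I-\Delta$. Also $L\theta\varepsilon\le\Delta/2$, because $L$ is large. Therefore

$$\mathcal A\hat u\le-\Delta/2+I\,\mathbf 1\{T_N<3\theta\}.\tag{13}$$

Let $G=(\hat u/\kappa-4\theta)_+$, so that $T_N\le4\theta+G$. Since $\psi(T_j)\le2(\theta+d)$, we have $G\le2^{L+1}d/\kappa$ whenever $T_N<3\theta$. A class $i$ event changes $\hat u$ by at most $3Lm_i$. Hence

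$$\mathcal A(\kappa G^3/3)\le G^2\,\mathcal A\hat u+27L^2w\,(G+3L)/\kappa .$$

Averaging, and using (10) and (13), we get

$$\frac\Delta2\langle G^2\rangle\le\frac{C4^L\theta^3}{\kappa^2}+\frac{27L^22^Lr}{\kappa}\big(\langle G\rangle+3L\big)+o(1).$$

With $\eta^2=\langle G^2\rangle/r$, this implies

$$\eta^2\le\frac{C8^LL^{3/2}}{\kappa^2}+\frac{54L^24^L}{\kappa}\,\eta+o(1).$$

Since $\kappa\ge16^L$ and $L$ is large, we conclude that $\langle G^2\rangle\le r$.

*Step 3: the population stays small.* Consider the quadratic function

$$h=\sum_{i,l}\frac{x_ix_l}{\sigma_i+\sigma_l}.$$

Using $\mathcal Ax_i=\sigma_i(Q_i-x_i)$, we find

$$\mathcal Ah=-T_1^2+2\sum_jQ_j\tilde T_j+\frac{a+|U|}2,\qquad\text{where}\quad\tilde T_j=\sum_i\frac{m_i}{m_i+m_j}\,x_i .$$

The coefficient of $x_i$ in $T_j-\tilde T_j$ lies between $0$ and $2^{-|i-j|}$. Since $x\ge\tilde\xi$, it follows that $\tilde T_j\le T_j+2\|\tilde\xi\|_2$, where $\|\cdot\|_2$ is the Euclidean norm. Only class $j^*$ waits, and $T_{j^*}\le4\theta+1+G$ whether or not $j^*=N$. Thus

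$$\mathcal Ah\le-T_1^2+2\big(|T_1|+4d+1\big)\big(4\theta+1+G+2\|\tilde\xi\|_2\big)+k .$$

Now average, and use (10), Step 2, $E\|\tilde\xi\|_2^2=a$ and the Cauchy–Schwarz inequality. This gives

$$\langle T_1^2\rangle\le C\theta\big(\langle T_1^2\rangle^{1/2}+\theta\big).$$

So $\langle T_1^2\rangle\le C\theta^2$, and $\langle Q\rangle\le\langle|T_1|+4d+1\rangle\le C\theta$. ■

**Lemma 8.** *For large $r$, there is a non-idling policy $\mu$ with $J(\mu)\ge\kappa L\sqrt r/80$.*

**Proof.** Let $H=\kappa L2^L/50$. The policy alternates between two preemptive priority rules, with period $2H$. Class $N$ has the lowest priority on $[0,H)$, and class $1$ has the lowest priority on $[H,2H)$.

The state at multiples of $2H$ is an irreducible aperiodic Markov chain. It is positive recurrent, since otherwise $|X(t)|$ would tend to infinity in probability, contrary to Lemma 2. We work in the resulting periodic steady state. By Fatou's lemma, the moment bounds of Lemma 6 hold there, and $J(\mu)$ is at least the average of $E[Q(t)]$ over a period. In a regular state only the class of lowest priority waits. So the expected waiting by all other classes, integrated over a period, is $o(1)$.

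Let $y_i(t)=E[x_i(t)]$ and $v(t)=\sum_im_iy_i(t)$. Then

$$y_i'=\sigma_i(EQ_i-y_i),\qquad v'=EI-\Delta\ge-\Delta.\tag{14}$$

Periodicity gives $y_i\ge0$ and $\int_0^{2H}EI\,dt=2H\Delta$. Also $EQ=|y|-\Delta+EI$, so $EQ$ and $|y|$ have the same average over a period.

*Step 1: a short queue forces idleness.* Let $\tau=m_L$. Let $X'$ be the number of jobs that would be present at time $t$ if every job were served without pause from time $t-\tau$. Then $X'\le|X(t)|$, and comparing the equations for the means gives

$$E\big[|X(t)|-X'\big]\le\sum_i\sigma_i\int_{t-\tau}^tEQ_i\,ds .$$

The variable $X'$ is the sum of two independent parts. One counts jobs already present at $t-\tau$. The other, $P$, counts later arrivals, and is Poisson with mean

$$\alpha=\sum_ia_i(1-e^{-\sigma_i\tau})\ge Lr/2 .$$

The first part has mean at most $k+|y(t)|-\alpha$. Applying Jensen's inequality to it, we obtain

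$$EI(t)\ge\Phi(|y(t)|)-\sum_i\sigma_i\int_{t-\tau}^tEQ_i\,ds,\qquad\text{where}\quad\Phi(z)=E(\alpha-P-z)_+ .\tag{15}$$

Let $\ell=L\sqrt r/2$, and let $\mathcal N$ be a standard normal variable. By the central limit theorem,

$$\lim_{r\to\infty}\frac{\Phi(\ell)}{\sqrt r}\ge E\big(\sqrt{L/2}\,\mathcal N-L/2\big)_+\ge cL^{-1/2}e^{-L/4}.$$

Since $L$ is large, for large $r$ we have

$$\Phi(\ell)\ge e^{-L/3}\sqrt r>6\cdot2^{-L}\sqrt r .\tag{16}$$

*Step 2: the first half of the period builds up work.* Let $v^*=v(H)+\Delta H$. By (14), $v(t)\le v^*$ on $[0,H]$. On this interval we therefore have $y_N(t)\le v^*/\kappa$ and

$$\sum_{i\le L}y_i(t)\le v^*e^{-t/\tau}+o(1).$$

Since $H/4\ge\tau\log\kappa$, it follows that $|y(t)|\le2v^*/\kappa+o(1)$ on $[H/4,H]$.

Suppose that $v^*\le\kappa L\sqrt r/5$. Then $|y|\le\ell$ on $[H/4,H]$, and the integral of $EQ$ over this interval is at most $H(\ell+2\Delta)$. Integrating (15) over $[H/2,H]$ gives

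$$2H\Delta\ge\frac H2\,\Phi(\ell)-\frac\tau\kappa\,H(\ell+2\Delta)-o(1).$$

As $2\tau/\kappa\le8^{-L}$, this yields $\Phi(\ell)\le6\cdot2^{-L}\sqrt r$, contradicting (16). Hence $v^*>\kappa L\sqrt r/5$. For large $r$ we have $\Delta H\le\kappa L\sqrt r/40$, and so

$$v(H)\ge\tfrac7{40}\,\kappa L\sqrt r .$$

*Step 3: the second half moves this work into short jobs.* Let $t\in[H+\kappa,2H]$. By (14), $\sum_{i\ge2}m_iy_i(t)\le v(H)/e+o(1)$, while $v(t)\ge v(H)-\Delta H$. Since $m_1=1$,

$$y_1(t)\ge(1-1/e)\,v(H)-\Delta H-o(1)\ge\kappa L\sqrt r/20 .$$

These times make up at least a quarter of the period, which proves the lemma. ■

**Proof of Theorem 5.** If $\kappa$ exceeds a sufficiently large absolute constant, Lemmas 7 and 8 give

$$\frac{J(\mu)}{J_{\rm opt}}\ge c\kappa\sqrt L\ge c\kappa\sqrt{1+\log\kappa},$$

and the claim follows.

For the remaining bounded range of $\kappa$, we use the kind of example described in [8]. Take one server and two classes with equal loads and rate ratio $\kappa$. By (3), $\langle V\rangle=wa/\Delta$ under every non-idling policy. Under preemptive priority, the favored class is an M/M/1 queue with load below $1/2$, so its contribution to $\langle V\rangle$ stays bounded as $\Delta\to0$. The ratio of the costs of the two priority rules therefore tends to $\kappa$. For small $\Delta$ it exceeds $1+(\kappa-1)/2$, which is enough. ■

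The same example applies to the $c\mu$ rule, which here gives priority to shorter mean service times and so always serves class $N$ last. In its steady state, with cost $J$, we have $|y|=J$ and $EI=\Delta$. Inequality (15) becomes

$$\Delta\ge\Phi(J)-\tau J/\kappa-o(1).$$

By (16), this is impossible if $J\le\ell$. Comparing with Lemma 7, the $c\mu$ rule exceeds the optimal cost by a factor of at least $c\sqrt{\log\kappa}$.

## 4 Conclusion

We have determined, up to absolute constants, the largest relative increase in waiting that a non-idling policy can cause in a stable multiclass M/M/$k$ queue. Over all numbers of servers, numbers of classes and arrival rates, it is of order $(\kappa-1)\sqrt{1+\log\kappa}$. The upper bound combines drift identities with an infinite-server comparison. The lower bound comes from a system in which good control must act on many time scales together. We have not determined the best constants or the exact dependence on the number of classes, and our proofs use both exponential service times and constant arrival rates.
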